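# The hereditary local–global property in Lipschitz vector optimization: a randomized polynomial method for transitive preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of solving the unified vector optimization problem of Flores-Bazán and Hernández on a convex body in $\mathbb R^n$. The objective is Lipschitz, and in place of convexity we only require that local solutions be global on every convex subset. The preference is transitive, satisfies free disposal, and either is given by a closed set or admits a linear tie-breaking functional. Weak and Pareto efficiency in $\mathbb R^m$ are included.

We prove that a randomized method finds an $\varepsilon$-solution which is no worse, up to $\varepsilon$, than any prescribed point. The method only compares scalarized values. The number of comparisons is polynomial in $n$ and $\log(1/\varepsilon)$ and does not depend on the number of criteria. In contrast, exponentially many evaluations may be needed in this class to solve one problem of the complete scalarization, or to recognize an approximate solution. Deterministic methods that see only scalarized values also need exponentially many. Among closed conic preference sets, the positive result holds exactly for the transitive ones.

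**Key words.** vector optimization, local–global property, scalarization, approximate efficiency, semistrict quasiconvexity, oracle complexity

**Mathematics subject classification 2020.** 90C26, 90C29, 90C56, 90C60

## 1 Introduction

When several criteria are minimized at once, a decision maker who holds a feasible point usually wants another one which is at least as good and cannot be improved further. The standard way to obtain it is to solve an auxiliary scalar problem. This is useful to the extent that the scalar problem inherits some convexity from the vector one.

Flores-Bazán and Hernández [9] treat the usual solution concepts together, by means of a preference set $S$, and scalarize them with the nonlinear function of [10]. They obtain a complete scalarization of exact and approximate solutions when $S$ is closed and the preference is transitive [9, Theorem 4.16(b)]. They also show that a local solution is global precisely when the objective is semistrictly quasiconvex at that point, in a sense determined by $S$ [9, Proposition 6.5]. They point to this property as a means of lowering the cost of computation. Related local–global results appear in [2, 8, 16].

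It is not evident that the cost is lowered. Semistrict quasiconvexity only restricts the objective on segments whose endpoints are comparable. For two criteria, conditions of this kind are close to componentwise quasiconvexity [7]. In general the criteria need not be quasiconvex, and the points that improve a given one need not form a convex set. Algorithms for quasiconvex vector problems, such as [4, 22], work with convex lower level sets, as do the classical cutting-plane methods [11, 19].

Beyond convexity, polynomial methods are known for star-convex scalar functions (Lee and Valiant [17]) and for variational inequalities with a Minty solution (Anagnostides, Farina, Sandholm and Zhang [1]). Both rely on a single point towards which one may move from every feasible point. A vector problem generally has no such point, since each solution improves only part of the feasible set. The comparison methods of [21] concern complete preferences. To our knowledge, no bound polynomial in the dimension and in $\log(1/\varepsilon)$ has been published even for smooth vector functions which are pseudoconvex with respect to a cone.

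In this paper we prove such a bound for every Lipschitz problem whose local solutions are global on each convex subset. The preference must be transitive and, when $S$ is not closed, admit a tie-breaking functional (Theorem 5.1). We also show that the scalar problems of [9] are exponentially hard in this class (Theorem 7.1). Thus the local–global property does make the vector problem tractable, but this tractability is lost in its complete scalarization.

The method searches the segment from the current point to the centre of an ellipsoid, and cuts where improvement stops. Segment searches of this type are familiar in scalar optimization [6, 14]. The new point is that the region preserved by the cuts is defined afterwards, from the output of the method. Transitivity then shows that all earlier cuts were valid for it. To obtain cuts without derivatives we smooth at many scales, an idea used in [17].

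The paper is organized as follows. Section 2 states the problem and the assumptions. Section 3 studies descent directions of the scalarizing function, and Section 4 obtains cuts from comparisons. Section 5 contains the main theorem and a faster deterministic version for smooth pseudoconvex functions. Section 6 discusses the assumptions on the preference, and Section 7 proves the lower bounds.

## 2 Preliminaries and formulation of the problem

Let $Y$ be a real normed space and let $B$ be the closed Euclidean unit ball of $\mathbb R^n$, $n\ge2$. The feasible set $K$ is compact and convex. After a translation, $r_0B\subseteq K\subseteq RB$ for known $r_0,R>0$. We write $\mathcal C(A)$ for the complement of $A$, and keep the basic assumption of [9] throughout.

**Assumption (A):** $P\subsetneq Y$ is a convex cone with nonempty interior, $0\in\partial S$, and $S+\operatorname{int}P\subseteq S$.

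Fix $q\in\operatorname{int}P$ and put $D=\mathcal C(S)$. Given $f:K\to Y$, we say that $y$ *improves* $x$ if $y\ne x$ and $f(y)-f(x)\in D$. A solution is a point that cannot be improved, and $E_S$ is the set of solutions. The set of $\varepsilon$-solutions is

$$E_S(\varepsilon q)=\{x\in K:\ f(y)-f(x)\in-\varepsilon q+S\quad\forall\,y\in K,\ y\neq x\}.$$

Given $x_0\in K$ and $\varepsilon>0$, our problem is

$$(\mathcal P(\varepsilon q,x_0))\qquad\text{find }\hat x\in E_S(\varepsilon q)\ \text{ such that }\ f(\hat x)\in f(x_0)+\varepsilon q+D.$$

For weak efficiency in $\mathbb R^m$ with $q=(1,\dots,1)$, the last condition reads $f_i(\hat x)<f_i(x_0)+\varepsilon$ for all $i$.

**Assumption (T):** $D+D\subseteq D$, and there is $p\in Y^*$ with $p\le0$ on $D$ and $p<0$ on $D\setminus\operatorname{int}D$.

The inclusion expresses transitivity, and $p$ serves to break ties.

**Remark 2.1.** If $S$ is closed we take $p=0$, and (T) is the hypothesis of [9, Theorem 4.16(b)]. It holds for weak efficiency, where $D=-\operatorname{int}P$. For efficiency, where $D=(-P)\setminus P$, one needs a functional which is positive on $P\setminus(-P)$. For $P=\mathbb R^m_+$ the mean of the coordinates will do. In general $D$ need be neither convex nor a cone.

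**Definition 2.2.** The function $f$ has the *hereditary local–global property* **(H)** if, for every convex set $C\subseteq K$, each local solution of the problem restricted to $C$ is a solution on $C$.

By considering segments, we see that (H) is equivalent to the following condition:

$$y\text{ improves }x\ \Longrightarrow\ \text{there are }z\in\,]x,y]\text{ arbitrarily close to }x\text{ which improve }x.\tag{1}$$

**Remark 2.3.** Semistrict $(\mathcal C(-S))$-quasiconvexity [9, Definition 6.1] requires that *every* $z\in\,]x,y]$ improve $x$, so it implies (H). For weak efficiency, (H) also holds in the following cases.

(i) $f$ is differentiable and *pseudoconvex* (see, for instance, [15]), that is,

$$f(y)-f(x)\in-\operatorname{int}P\ \Longrightarrow\ f'(x)(y-x)\in-\operatorname{int}P.\tag{2}$$

(ii) $P$ is an orthant and $f(x)=(x,u_1(x),\dots,u_k(x))$, where the $u_j$ are $C^2$ with nonnegative second partial derivatives. Indeed, if $y$ improves $x$ then $y\le x$, so each $u_j$ is convex on $[x,y]$. Here $x$ may be a vector of resources and the $-u_j$ outputs with diminishing returns. Such $u_j$ need not be quasiconvex.

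The set $K$ is given by a separation oracle. Algorithms use exact real arithmetic and may draw uniform random numbers.

## 3 The scalarizing function and its descent directions

Let $\xi(y)=\inf\{t\in\mathbb R:\ y\in tq+D-P\}$. By [9, Section 3], $\xi$ is finite and continuous, and

$$\xi(0)=0,\qquad \xi(y+tq)=\xi(y)+t,\qquad\{\xi<0\}=\operatorname{int}D,\qquad\{\xi\le0\}=\operatorname{cl}D.$$

Put

$$\varphi(x,y)=\xi(f(y)-f(x)),\qquad v(x)=p(f(x)).$$

In the notation of [9], $\varphi(x,\cdot)=\xi_{q,f(x)-\mathcal C(-S)}\circ f$. A point $\hat x\in K$ solves $(\mathcal P(\varepsilon q,x_0))$ as soon as

$$\varphi(x_0,\hat x)<\varepsilon\qquad\text{and}\qquad\varphi(\hat x,y)>-\varepsilon\quad\forall\,y\in K.\tag{3}$$

**Lemma 3.1.** *Suppose that* (T) *and* (H) *hold and that $f$ is Lipschitz. Then there is $L>0$ such that, for all $x,y,z\in K$:*

(a) *$\varphi(x,z)\le\varphi(x,y)+\varphi(y,z)$;*

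(b) *$\varphi(x,y)\le L|x-y|$ and $|v(x)-v(y)|\le L|x-y|$;*

(c) *if $\varphi(x,y)<0$, there are $w\in\,]x,y]$ arbitrarily close to $x$ with $\varphi(x,w)\le0$ and $v(w)\le v(x)$, one of these inequalities being strict.*

*Proof.* (a): The set $\operatorname{cl}D$ is closed under addition and contains $a-\xi(a)q$ for every $a\in Y$. Hence $\xi$ is subadditive.

(b): If $P$ contains the closed ball of radius $c$ about $q$, then $\xi(a)\le\|a\|/c$, because $-P\subseteq\operatorname{cl}D$.

(c): By (1) there are points $w$ with $f(w)-f(x)\in D$. On $D$ both $\xi$ and $p$ are nonpositive, and they do not vanish together. □

From now on $L$ is known and $0<\varepsilon\le LR$. By (a) and (b), each $\varphi(x,\cdot)$ is $L$-Lipschitz. Set

$$\lambda=\frac{\varepsilon}{8LR},\qquad K'=(1-\lambda)K,\qquad r=\frac{\lambda r_0}{2}.$$

Then $K'+2rB\subseteq K$ and $Lr\le\varepsilon/16$.

We say that a function $h$ *decreases along $d$ on $W$* if $h(z+td)<h(z)$ whenever $t>0$ and $z,z+td\in W$. The next lemma replaces convexity in all that follows.

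**Lemma 3.2.** *Under the assumptions of Lemma 3.1, let $\hat x,y\in K$ satisfy $\varphi(\hat x,y)\le-\varepsilon$. Then there is a ball $T\subseteq K'$ of radius $r$ such that, for every $x\in K'$ with $\varphi(x,\hat x)\le\varepsilon/4$ and every $d\in T-x$:*

(a) *$\varphi(z,z+d)<0$ for all $z\in x+rB$;*

(b) *for all $a\in K$ and $\kappa>0$, the function $h=\varphi(a,\cdot)+\kappa v$ decreases along $d$ on $x+rB$.*

*Part* (a) *uses only the triangle inequality and the Lipschitz bound for $\varphi$.*

*Proof.* Let $T=(1-2\lambda)y+rB$. Then $T+rB\subseteq(1-2\lambda)K+\lambda K=K'$, and every point of $T+rB$ is within $3\lambda R$ of $y$.

(a): Since $z+d\in T+rB$,

$$\varphi(z,z+d)\le\varphi(z,x)+\varphi(x,\hat x)+\varphi(\hat x,y)+\varphi(y,z+d)\le\frac{\varepsilon}{16}+\frac{\varepsilon}{4}-\varepsilon+\frac{3\varepsilon}{8}<0.$$

(b): By (a) and Lemma 3.1, for each $z\in x+rB$ there are arbitrarily small $t>0$ with

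$$h(z+td)-h(z)\le\varphi(z,z+td)+\kappa\,(v(z+td)-v(z))<0.$$

Hence, on any segment $[z,z+td]\subseteq x+rB$, the continuous function $h$ attains its minimum only at $z+td$. □

## 4 A cutting procedure based on comparisons

The ball $T$ is unknown to the algorithm. In this section we find a halfspace which contains it, using only the monotonicity in Lemma 3.2(b).

Let $I=[-1,1]^n$ and $s,\rho\in\,]0,1]$. Put $J=\lceil\log_2(64n/\rho)\rceil$ and $s_j=2^{-j}s$. Let $U_0,\dots,U_{J+1}$ be independent and uniform on $\frac12I$. For a Borel function $\chi:\mathbb R^n\to\{0,1\}$, define

$$V_k=\sum_{j=k}^{J+1}s_jU_j\in s_kI,\qquad F_k(z)=\mathbb E\,\chi(z+V_k).$$

For $k\le J$, the function $F_k$ is the average of the continuous function $F_{k+1}$ over a cube of side $s_k$. It is therefore $C^1$, and

$$s_k\,\partial_iF_k(z)=\mathbb E\big[\chi(z+s_kU_k^{i,+}+V_{k+1})-\chi(z+s_kU_k^{i,-}+V_{k+1})\big],\tag{4}$$

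where $U_k^{i,\pm}$ is $U_k$ with its $i$-th coordinate replaced by $\pm\frac12$. In particular, $|\nabla F_k|\le\sqrt n/s_k$.

Given a random point $Z$ independent of the $U_j$, put

$$Z_k=Z+\sum_{j<k}s_jU_j,\qquad G_k=s_k\nabla F_k(Z_k).$$

Let $G$ be $G_k$ for an independent index $k$, uniform in $\{1,\dots,J\}$. We first show that $G$ is not too small on average.

**Lemma 4.1.** *Let $x'\in\mathbb R^n$ and $|d|\le2$. Suppose that $\chi$ is nonincreasing on $x'+2sI$ along every vector of $d+\rho B$. If $|Z-x'|\le s/8$ and $\frac14\le F_0(Z)\le\frac34$ almost surely, then*

$$\mathbb E|G|\ge\frac1{8\sqrt n\,J}.$$

*Proof.* Put $W=Z+V_0$ and $X_k=F_k(Z_k)$. Since $\chi$ takes only the values $0$ and $1$,

$$\mathbb E|\chi(W)-X_0|=2\,\mathbb E[X_0(1-X_0)]\ge\tfrac38.\tag{5}$$

For a $C^1$ function $F$ and $U$ uniform on $\frac12I$, we have $\mathbb E|F(U)-\mathbb EF(U)|\le\sum_i\mathbb E|\partial_iF(U)|$. This follows by replacing the coordinates of $U$, one at a time, with independent copies. Now $X_{k-1}$ is the average of $X_k$ over $U_{k-1}$, and $s_{k-1}=2s_k$. Hence

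$$\mathbb E|X_J-X_0|\le\sum_{k=1}^J2\sqrt n\,\mathbb E|G_k|=2\sqrt n\,J\,\mathbb E|G|.\tag{6}$$

Next, let $W'=Z_J+V_J'$, with $V_J'$ an independent copy of $V_J$, and put $t=2\sqrt n\,s_J/\rho\le s/(32\sqrt n)$. Then $|W-W'|\le t\rho$, and the points $W$, $W'$, $W\pm td$ lie in $x'+2sI$. By monotonicity, both $\chi(W)$ and $\chi(W')$ lie between $\chi(W+td)$ and $\chi(W-td)$. Therefore

$$\mathbb E|\chi(W)-X_J|\le\mathbb E|\chi(W)-\chi(W')|\le\mathbb E[F_0(Z-td)-F_0(Z+td)]\le\frac{4t\sqrt n}{s}\le\frac18.\tag{7}$$

Together, (5), (6) and (7) give $2\sqrt n\,J\,\mathbb E|G|\ge\frac14$. □

A useful cut must also pass near the centre of the ellipsoid. We obtain this by bisecting on medians.

**Proposition 4.2.** *Let $x\in B$, let $0<\beta<\frac12$, and let $h$ be continuous on $[x,0]+2sI$. There is a randomized procedure, using only comparisons between values of $h$, which returns a point $x'\in[x,0]$ and possibly a unit vector $g$, with the following properties.*

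(a) *There are $z\in x+sI$ and $z'\in x'+sI$ with $h(z')\le h(z)$. If $g$ is returned, then $\langle g,x'\rangle\le\frac1{2n}$.*

(b) *Call $T\subseteq B$ admissible if it contains a ball of radius $\rho$ and $h$ decreases on $x'+2sI$ along every vector of $T-x'$. With probability at least $1-\beta$, the following holds for all admissible $T$ simultaneously: $g$ is returned, and $\langle g,y\rangle\le\frac1{2n}$ for all $y\in T$.*

*The number of comparisons is $O(n^9\ell^3\log^2(n\ell/\beta))$, where $\ell=\log_2(n/(s\rho))$.*

*Proof.* Let $\tau$ be the power of $2$ in $]s/(16n),\,s/(8n)]$, and put

$$\eta=\frac1{10n},\qquad\theta=\frac{\eta}{32\sqrt n\,J},\qquad\gamma=\frac{\theta}{32n}.$$

*First stage.* For each $t\in[0,1]$ that is needed, draw $M_1$ fresh samples of $(1-t)x+V_0$. Select a sample $z_t$ whose value $\alpha_t=h(z_t)$ is a sample median.

If $\alpha_1\le\alpha_0$, put $a=1$ and $u=0$. Otherwise bisect $[0,1]$, keeping an interval $[a,b]$ with $\alpha_a\le\alpha_0<\alpha_b$, until $b-a=\tau$, and put $u=-x$. In both cases return

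$$x'=(1-a)x=-(1-a)u.$$

*Second stage.* Let $\chi$ be the indicator of $\{z\in x'+2sI:\ h(z)>\alpha_a\}$. One value of $\chi$ costs one comparison. Let $Z=x'+\Theta\tau u$ with $\Theta$ uniform on $[0,1]$, and define

$$\Psi(w)=\langle w,u\rangle+\eta|w|.$$

Make up to $M_2$ independent trials. In each, draw $k$ and $Z_k$, and compute an estimate $\hat G$ of $G$ from (4), with $M_3$ samples per coordinate. At the first trial with $\Psi(\hat G)\ge\theta$, return $g=\hat G/|\hat G|$.

(a): Take $z=z_0$ and $z'=z_a$. If $g$ is returned, then $\langle g,u\rangle>-\eta$, and so $\langle g,x'\rangle\le\eta$.

(b): Take $M_1=O(\gamma^{-2}\log(\ell/\beta))$. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], outside an event of probability $\beta/3$, every $t$ used satisfies

$$\mathbb P\big(h((1-t)x+V_0)\ge\alpha_t\big)\ge\tfrac12-\gamma,\qquad\mathbb P\big(h((1-t)x+V_0)\le\alpha_t\big)\ge\tfrac12-\gamma.\tag{8}$$

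Fix an outcome of the first stage for which (8) holds and some admissible set exists. That set supplies a vector $d$ as in Lemma 4.1. Each line parallel to $d$ meets $\{h=\alpha_a\}\cap(x'+2sI)$ at most once, so this level set has measure zero. As $V_0$ has a density, (8) gives

$$|F_0(x')-\tfrac12|\le\gamma,\qquad F_0(x'+\tau u)\ge\tfrac12-\gamma.\tag{9}$$

For the second inequality, when a bisection took place, we used $x'+\tau u=(1-b)x$ and $\alpha_b>\alpha_a$.

Since $|F_0(Z)-F_0(x')|\le\sqrt n\,\tau/s\le\frac18$, Lemma 4.1 applies and yields $\eta\,\mathbb E|G|\ge4\theta$. Moreover, $\mathbb E[\nabla F_k(Z_k)\mid Z]=\nabla F_0(Z)$. Hence, by (9),

$$\mathbb E\langle G_k,u\rangle=s_k\,\frac{F_0(x'+\tau u)-F_0(x')}{\tau}\ge-\frac{2\gamma s}{\tau}\ge-\theta.$$

Thus $\mathbb E\Psi(G)\ge3\theta$. Since $\Psi(G)\le2\sqrt n$, it follows that

$$\mathbb P(\Psi(G)\ge2\theta)\ge\frac{\theta}{2\sqrt n}.$$

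Take $M_2=\lceil2\sqrt n\,\theta^{-1}\ln(3/\beta)\rceil$. Outside an event of probability $\beta/3$, one of the $M_2$ trials has $\Psi(G)\ge2\theta$. Take $M_3=O(n(\eta\theta)^{-2}\log(nM_2/\beta))$. By Hoeffding's inequality, outside a further event of probability $\beta/3$, all trials have $|\hat G-G|\le\eta\theta$. None of these events depends on the choice of the admissible set.

Outside these events a vector is returned, because $\Psi$ is $2$-Lipschitz. The accepted estimate satisfies $|\hat G|\ge\theta/2$. Let $y$ belong to any admissible set. Near $Z_k$ the function $F_k$ is nonincreasing along $y-x'$, so $\langle G,y-x'\rangle\le0$. Consequently

$$\langle g,y\rangle\le\langle g,x'\rangle+\frac{\eta\theta\,|y-x'|}{|\hat G|}\le5\eta=\frac1{2n}.$$

With linear-time selection of medians, the number of comparisons is $O(\ell M_1+nM_2M_3)$, which gives the stated bound. □

## 5 Computation of approximate solutions

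### 5.1 The Lipschitz case

We recall the shallow cut of the ellipsoid method [5, 11]. For a unit vector $g$, the set $\{w\in B:\langle g,w\rangle\le\frac1{2n}\}$ lies in the ellipsoid with centre $-g/(2n+2)$, semi-axis $(2n+1)/(2n+2)$ along $g$, and all other semi-axes equal to $\sqrt{(n^2-1/4)/(n^2-1)}$. The volume of this ellipsoid is at most $e^{-1/(8(n+1))}\operatorname{vol}B$, and its semi-axes are at most $e^{1/(2n^2)}$.

A *comparison* will mean a test of the form $\varphi(x,z)+\kappa v(z)\le\varphi(x,z')+\kappa v(z')$. Recall that $v=0$ when $S$ is closed. We can now state the main result.

**Theorem 5.1.** *Suppose that* (A) *and* (T) *hold, and that $f$ is Lipschitz and has property* (H). *Let $x_0\in K$, $0<\varepsilon\le LR$ and $0<\beta<\frac12$, and put*

$$\ell=\log_2\frac{nLR^2}{\varepsilon r_0}.$$

*There is a randomized algorithm which solves $(\mathcal P(\varepsilon q,x_0))$ with probability at least $1-\beta$. It accesses $f$ only through*

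$$O\big(n^{11}\ell^4\log^2(n\ell/\beta)\big)$$

*comparisons, where the implied constant is absolute. It makes $O(n^2\ell)$ calls to the separation oracle, and its remaining work is polynomial in $n$, $\ell$ and $\log(1/\beta)$.*

*Proof.* Put

$$N=\lfloor8n(n+1)\ln(R/r)\rfloor+1,\qquad\Lambda=Re^{N/(2n^2)},$$

$$\delta=\frac rN,\qquad\kappa=\frac{\delta}{2R},\qquad\rho=\frac r\Lambda,\qquad s=\frac{\delta}{2\sqrt n\,\Lambda}.$$

*The algorithm.* We construct ellipsoids $\mathcal E_k=c_k+A_kB$ and points $x_k\in\mathcal E_k\cap K'$, starting from $\mathcal E_1=RB$ and $x_1=(1-\lambda)x_0$. For $k=1,\dots,N$ we distinguish two cases.

- If $c_k\notin K'$, separation gives a unit vector $g$ such that $\langle g,w\rangle\le0$ whenever $c_k+A_kw\in K'$. Put $x_{k+1}=x_k$.
- If $c_k\in K'$, let $h_k=\varphi(x_k,\cdot)+\kappa v$. Apply Proposition 4.2 to $h(w)=h_k(c_k+A_kw)$ and $x=A_k^{-1}(x_k-c_k)$, with failure probability $\beta/N$. Put $x_{k+1}=c_k+A_kx'$. If no vector $g$ is returned, stop.

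Let $\mathcal E_{k+1}$ be the image, under $w\mapsto c_k+A_kw$, of the shallow-cut ellipsoid determined by $g$. The output $\hat x$ is the last point constructed.

In both cases $x_{k+1}\in K'$. If the algorithm has not stopped, then also $x_{k+1}\in\mathcal E_{k+1}$; in the second case this is Proposition 4.2(a). Since $\|A_k\|\le\Lambda$, we have $A_k(2sI)\subseteq\delta B$, so every point queried lies in $K$. The bounds on the work follow from $N=O(n^2\ell)$ and $\log(n/(s\rho))=O(\ell)$.

*The iterates deteriorate very little.* In the second case, Proposition 4.2(a) gives $z\in x_k+\delta B$ and $z'\in x_{k+1}+\delta B$ with $h_k(z')\le h_k(z)$. Hence

$$\varphi(x_k,x_{k+1})\le\varphi(x_k,z')+L\delta\le\varphi(x_k,z)+2\kappa LR+L\delta\le3L\delta.$$

In the first case $\varphi(x_k,x_{k+1})=0$. By the triangle inequality, every iterate satisfies

$$\varphi(x_k,\hat x)\le3LN\delta=3Lr\le\varepsilon/4.\tag{10}$$

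Since $\varphi(x_0,x_1)\le\varepsilon/8$, the first inequality in (3) holds.

*The output is an $\varepsilon$-solution.* With probability at least $1-\beta$, the conclusion of Proposition 4.2(b) holds at every call. Consider such a run, and suppose that $\varphi(\hat x,y)\le-\varepsilon$ for some $y\in K$. Let $T$ be the ball given by Lemma 3.2. It depends on the whole run, which is allowed because Proposition 4.2(b) covers all admissible sets at once.

We show by induction that $T\subseteq\mathcal E_k$ and that the algorithm never stops early. Clearly $T\subseteq K'\subseteq\mathcal E_1$, and a cut of the first kind retains $T$.

In the second case, the set $A_k^{-1}(T-c_k)$ lies in $B$ and contains a ball of radius $\rho$. By (10) and Lemma 3.2(b), $h_k$ decreases on $x_{k+1}+rB$ along every vector of $T-x_{k+1}$. Thus $A_k^{-1}(T-c_k)$ is admissible. It follows that $g$ is returned and $T\subseteq\mathcal E_{k+1}$.

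Comparing the volumes of $T$ and $\mathcal E_{N+1}$, we obtain

$$r^n\le R^ne^{-N/(8(n+1))}<r^n,$$

a contradiction. Hence (3) holds. □

**Remark 5.2.** The proof uses only properties (a)–(c) of Lemma 3.1. It therefore produces a point satisfying (3) for any pair $(\varphi,v)$ with these properties. Bifunctions satisfying the triangle inequality (a) were studied by Oettli and Théra [20]. An example from set optimization is $\varphi(x,y)=\sup_{b\in F(x)}\inf_{a\in F(y)}\xi(a-b)$; compare [13].

By Remarks 2.1 and 2.3, the classical models take the following form.

**Corollary 5.3.** *Let $f_1,\dots,f_m$ be $L$-Lipschitz on $K$. Suppose that $f$ has property* (H) *for weak efficiency or for Pareto efficiency; for instance, let $f$ be semistrictly $(\operatorname{int}\mathbb R^m_+)$-quasiconvex. Within the bounds of Theorem 5.1, which do not depend on $m$, one finds with probability at least $1-\beta$ a point $\hat x\in K$ such that:*

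(a) *$f_i(\hat x)<f_i(x_0)+\varepsilon$ for all $i$;*

(b) *no $y\in K$ satisfies $f_i(y)\le f_i(\hat x)-\varepsilon$ for all $i$.*

### 5.2 The smooth pseudoconvex case

The exponents in Theorem 5.1 are large, and we have not tried to optimize them. Under (2), exact cuts are available, and their number has the same order as in the centre-of-gravity method for one convex criterion [19].

**Theorem 5.4.** *Let $S=\mathcal C(-\operatorname{int}P)$, and let $f$ be differentiable and satisfy* (2). *Suppose that, for known $L$, $M$ and all $x,y\in K$,*

$$\varphi(x,y)\le L|y-x|,\qquad\xi\big(f(y)-f(x)-f'(x)(y-x)\big)\le M|y-x|^2.$$

*Then a deterministic method solves $(\mathcal P(\varepsilon q,x_0))$ with at most*

$$N=\Big\lfloor3n\ln\frac{16LR^2}{\varepsilon r_0}\Big\rfloor+1$$

*evaluations of $f'$ and $O(N\log(2+NMR^2/\varepsilon))$ evaluations of $f$. Only these evaluations are counted.*

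*Proof.* Here $\xi(a)=\max_{y^*\in\Sigma}\langle y^*,a\rangle$, where $\Sigma=\{y^*\in P^*:\langle y^*,q\rangle=1\}$ and $P^*$ is the positive polar cone. Put $\sigma=\varepsilon/(4N)$, $K_1=K'$ and $x_1=(1-\lambda)x_0$.

At step $k\le N$, let $c_k$ be the centroid of $K_k$, let $u=c_k-x_k$, and let $\psi(t)=\varphi(x_k,x_k+tu)-\sigma t$. If $\psi(1)\le0$, put $x_{k+1}=c_k$ and take any $y^*\in\Sigma$.

Otherwise bisect $[0,1]$, keeping $\psi(a)\le0<\psi(b)$, until $4MR^2(b-a)\le\sigma$, and put $x_{k+1}=x_k+au$. The triangle inequality gives

$$\sigma(b-a)<\varphi(x_{k+1},x_k+bu)\le(b-a)\,\xi(f'(x_{k+1})u)+4MR^2(b-a)^2.$$

We may therefore take $y^*\in\Sigma$ with $\langle y^*,f'(x_{k+1})u\rangle>0$.

In both cases $\varphi(x_k,x_{k+1})\le\sigma$, and $g=f'(x_{k+1})^*y^*$ satisfies $\langle g,c_k-x_{k+1}\rangle\ge0$. Stop if $g=0$. Otherwise put $K_{k+1}=\{w\in K_k:\langle g,w-c_k\rangle\le0\}$. Let $\hat x$ be the last iterate. Then $\varphi(x_k,\hat x)\le\varepsilon/4$ for all $k\ge1$, and $\varphi(x_0,\hat x)<\varepsilon$.

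If (3) fails, Lemma 3.2(a) gives a ball $T\subseteq K'$ of radius $r$ with $\varphi(x_{k+1},w)<0$ for all $w\in T$ and all $k$. By (2), $\langle g,w-x_{k+1}\rangle<0$ at every step. Thus $g\neq0$ and $T\subseteq K_{k+1}$. By Grünbaum's theorem [12], each cut multiplies the volume by at most $1-1/e<e^{-1/3}$. Hence $r^n\le R^ne^{-N/3}<r^n$, a contradiction. □

## 6 The role of transitivity

For closed cones, the scope of Theorem 5.1 coincides with that of the complete scalarization in [9, Theorem 4.16(b)].

**Theorem 6.1.** *Let $S$ be a closed, not necessarily convex, cone satisfying* (A). *The following assertions are equivalent:*

(a) *$D+D\subseteq D$;*

(b) *for all $K$, $f$ and $x_0$, every minimizer of $\varphi(x_0,\cdot)$ belongs to $E_S$;*

(c) *the conclusion of Theorem 5.1 holds for every $K$ and every Lipschitz $f$ with property* (H);

(d) *$(\mathcal P(\varepsilon q,x_0))$ has a solution whenever $K$ is a triangle, $f$ is affine, $x_0\in K$ and $\varepsilon>0$.*

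*Proof.* (a) ⟹ (b): This is [9, Theorem 4.12].

(a) ⟹ (c): This is Theorem 5.1 with $p=0$.

(b) ⟹ (d): A minimizer $\bar x$ exists, and $\varphi(x_0,\bar x)\le0$.

(c) ⟹ (d): Affine functions satisfy (1), because $D$ is a cone.

(d) ⟹ (a): Suppose that $a,b\in D$ and $a+b\notin D$. Since $D$ is open, we may add a small positive multiple of $q$ to $a$ and assume that $a+b\notin\operatorname{cl}D$. Take

$$K=\{(t_1,t_2):0\le t_2\le t_1\le1\},\qquad f(t_1,t_2)=t_1a+t_2b,\qquad x_0=(0,0).$$

Letting $\varepsilon\downarrow0$ in (d), we obtain by compactness a point $\bar x=(t_1,t_2)\in E_S$ with $f(\bar x)\in\operatorname{cl}D$. If $t_2<t_1$, increasing $t_2$ improves $\bar x$. If $\bar x=(0,0)$, the point $(1,0)$ improves it. Hence $t_1=t_2>0$, and $f(\bar x)=t_1(a+b)\notin\operatorname{cl}D$, a contradiction. □

For the lower bounds we use a standard observation.

**Lemma 6.2.** *Suppose that the oracles of $f^1,\dots,f^M$ agree with that of $f^0$ outside pairwise disjoint sets $W_1,\dots,W_M$, respectively. Consider a randomized algorithm making at most $k$ queries. Then there is $j$ such that, with probability at least $1-(k+1)/M$, its runs on $f^j$ and $f^0$ coincide and no query or output lies in $W_j$.*

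*Proof.* Fix the random choices. The queries and the output of the run on $f^0$ meet at most $k+1$ of the sets. For every other $j$, the run on $f^j$ is the same. Now average over $j$ and the random choices. □

The next example shows that neither half of (T) can be omitted, even when $(\mathcal P(\varepsilon q,x_0))$ is solvable. It concerns ideal solutions and strict efficiency, two of the models in [9].

**Example 6.3.** Let $K=[0,1]^2$, $P=\mathbb R^2_+$ and $q=(1,1)$. All functions depend only on the first coordinate $t$. Divide $[0,1]$ into cells of length $\Delta$, and let $e(t)$ be the distance from $t$ to the nearest midpoint of a cell. For a hidden midpoint $t^*$, put

$$w(t)=2\operatorname{dist}\big(e(t),\{0,\Delta/2,\Delta/4,\Delta/8,\dots\}\big),\qquad b(t)=-(\Delta/2-|t-t^*|)_+.$$

(i) Let $S=P$ and $f=(b+w,\,b-w)$. Only transitivity fails in (T). Since $0\le w\le\min\{e,\Delta/4\}$, the points with $t=t^*$ are solutions.

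Away from the midpoints, the one-sided slopes of $w$ are $\pm2$ and those of $b$ lie in $[-1,1]$. Hence some criterion decreases on each side. At a midpoint other than $t^*$, the criterion $b-w$ takes smaller values arbitrarily close on each side. Thus (H) holds.

(ii) Let $S=\mathcal C(-P)$ and $f=bq$. Only the existence of $p$ fails in (T). Property (H) holds because $b$ is quasiconvex.

In both cases the criteria are $3$-Lipschitz. For $\varepsilon=\Delta/4$, the points with $t=t^*$ solve $(\mathcal P(\varepsilon q,x_0))$, and every $\varepsilon$-solution has $t$ in the open cell of $t^*$. By Lemma 6.2, success with probability $2/3$ requires at least $1/(6\varepsilon)-1$ values of $f$.

## 7 Exponential lower bounds

Throughout this section $P=\mathbb R^m_+$, $q=(1,\dots,1)$ and $S=\mathcal C(-\operatorname{int}P)$, so that $\xi(y)=\max_iy_i$.

### 7.1 The scalarized problem

By Theorem 6.1(b), one could solve $(\mathcal P(\varepsilon q,x_0))$ by minimizing $\varphi(x_0,\cdot)$. This may be exponentially more expensive than the methods of Section 5.

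**Theorem 7.1.** *Let $n$ be even, $m=n+1$, $K=[-1,0]^n$ and $x_0=0$. There is a family of semistrictly $(\operatorname{int}P)$-quasiconvex functions, satisfying the assumptions of Theorem 5.4 with $L=M=1$, on which each of the following tasks requires at least $2^n/(3n+3)-1$ evaluations of $(f,f')$ to succeed with probability $2/3$:*

(a) *finding a minimizer of $\varphi(x_0,\cdot)$ up to an error $1/(200n^2)$ in value;*

(b) *deciding whether $x_0\in E_S(q/4)$.*

*Proof.* Let $\mu(x)=\frac1n\sum_ix_i$. Let $\mathcal A$ be the set of points having $n/2$ coordinates equal to $-\frac13$ and $n/2$ equal to $-\frac23$. It has at least $2^n/(n+1)$ elements. For $a\in\mathcal A$, define

$$b_a(x)=\frac{(1-25|x-a|^2)_+^2}{100n^2},\qquad f^a(x)=\big(x,\ \mu(x)+\mu(x)^2-b_a(x)\big).$$

Define $f^0$ in the same way, without $b_a$. The functions $b_a$ are $C^1$, and their supports are disjoint because $\sqrt2/3>2/5$. Direct differentiation shows that $L=M=1$ are valid constants.

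Along a direction $d\le0$, the second derivative of $\mu^2$ is $2\mu(d)^2\ge2|d|^2/n^2$. That of $b_a$ is at most $2|d|^2/n^2$ wherever it exists. If $y$ improves $x$ then $y\le x$, so all components of $f^a$ are convex on $[x,y]$. This gives both semistrict quasiconvexity and (2). The same argument applies to $f^0$.

All these functions vanish at $x_0$. We have $\xi(f^0(x))\ge-\frac14$ on $K$, whereas

$$\xi(f^a(a))=-\frac14-\frac1{100n^2}.$$

Hence an answer to (a) for $f^a$ lies in the support of $b_a$. Also, $x_0\in E_S(q/4)$ holds for $f^0$ and fails for every $f^a$. Lemma 6.2 gives both bounds. □

### 7.2 Deterministic methods

A convex scalar function can be minimized deterministically from polynomially many values [11]. In the setting of Theorem 5.1, randomization cannot be avoided, even if exact scalarized values replace comparisons.

**Theorem 7.2.** *Let $K=B$, $m=4n$, $L=10\sqrt n$ and $\varepsilon=1/(20n)$. Suppose that a deterministic algorithm accesses $f$ only through values of $\varphi$, and finds a point of $E_S(\varepsilon q)$ for every semistrictly $(\operatorname{int}P)$-quasiconvex $f$ with $L$-Lipschitz components. Then it makes at least $(e^{n/64}-1)/2$ queries in the worst case.*

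*Proof.* Suppose that it always makes fewer. Answer each query $(z,z')$ with $\|z-z'\|_\infty$. Let $Z$ consist of the points occurring in the queries and the output $\hat x$, so that $|Z|^2<e^{n/32}$.

For a unit vector $e$, the cap $\{\omega:\langle\omega,e\rangle>\frac14\}$ of the unit sphere has normalized measure at most $e^{-n/32}$ [3, Lemma 2.2]. Hence there is a unit vector $\omega$ with $|\langle\omega,w\rangle|\le|w|/4$ for all $w\in Z-Z$. After a change of sign, $\langle\omega,\hat x\rangle\le0$.

Put $d=\omega-\hat x$, so that $|d|\le2$ and $\langle\omega,d\rangle\ge1$. Define

$$t(w)=\frac{\langle\omega,w\rangle}{\langle\omega,d\rangle},\qquad\psi(w)=3\sqrt n\,\|w-t(w)d\|_\infty-t(w).$$

The function $\psi$ is the maximum of $2n$ linear forms $l_j$, and it satisfies $\psi(d)=-1$ and $|\psi(w)|\le10\sqrt n\,|w|$. For $w\in Z-Z$ we have $|t(w)|\le|w|/4$ and $|w-t(w)d|\ge|w|/2$, whence $\psi(w)\ge|w|$.

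Take as components of $f$ the forms $l_j/(10n)$ and the $2n$ functions

$$u_{i,\pm}(x)=\min_{z\in Z}\big(\pm z_i+\psi(x-z)\big).$$

Since $\psi$ is subadditive, $u_{i,\pm}(y)-u_{i,\pm}(x)\le\psi(y-x)$. So all components are $L$-Lipschitz, and

$$\frac{\psi(y-x)}{10n}\le\varphi(x,y)\le\max\Big\{\frac{\psi(y-x)}{10n},\ \psi(y-x)\Big\}.$$

Thus $y$ improves $x$ if and only if $\psi(y-x)<0$. As $\psi$ is positively homogeneous, $f$ is semistrictly $(\operatorname{int}P)$-quasiconvex.

For $z\in Z$ we have $u_{i,\pm}(z)=\pm z_i$. Moreover, $\psi(w)/(10n)\le\|w\|_\infty$ for all $w$. Hence $\varphi(z,z')=\|z-z'\|_\infty$ on $Z\times Z$, and the algorithm returns $\hat x$ when run on $f$. However, $\varphi(\hat x,\omega)=-1/(10n)<-\varepsilon$, so $\hat x\notin E_S(\varepsilon q)$. □

**Remark 7.3.** Theorem 7.2 does not apply to algorithms which read the whole vector $f(x)$. We do not know whether such an algorithm can be both deterministic and polynomial under the assumptions of Corollary 5.3.
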